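\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,algorithm,bm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\def\0{\bm{0}}
\def\cc{\bm{c}}\def\e{\bm{e}}\def\g{\bm{g}}\def\n{\bm{n}}\def\p{\bm{p}}
\def\q{\bm{q}}\def\uu{\bm{u}}\def\vv{\bm{v}}\def\w{\bm{w}}\def\x{\bm{x}}
\def\y{\bm{y}}\def\z{\bm{z}}\def\bb{\bm{b}}
\def\C{\bm{C}}\def\D{\bm{D}}\def\E{\bm{E}}\def\F{\bm{F}}\def\G{\bm{G}}
\def\HH{\bm{H}}\def\I{\bm{I}}\def\J{\bm{J}}\def\K{\bm{K}}\def\L{\bm{L}}
\def\M{\bm{M}}\def\N{\bm{N}}\def\P{\bm{P}}\def\Q{\bm{Q}}\def\U{\bm{U}}
\def\V{\bm{V}}\def\W{\bm{W}}\def\X{\bm{X}}\def\Y{\bm{Y}}
\def\AC{\mathcal{A}}\def\BC{\mathcal{B}}\def\CC{\mathcal{C}}
\def\SC{\mathcal{S}}\def\TC{\mathcal{T}}\def\ZC{\mathcal{Z}}
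\def\Real{\mathbb{R}}\def\Primal{\mathbb{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{An Exponential Lower Bound for the Cutting Plane Strategy
in Ellipsoidal Rounding Under Noisy Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations the cutting plane strategy of ellipsoidal
rounding can take on a noisy separable matrix. The strategy computes a
minimum-volume enclosing ellipsoid. Each iteration solves the problem on a
working set, adds points lying outside the ellipsoid, and discards the points
whose squared ellipsoidal norm is at most a threshold $\theta<1$. For rank $r$
and relative noise level $\epsilon$, the worst-case number of iterations is
$1+\epsilon^2/(1-\theta)$ up to factors polynomial in $r$, until this quantity
reaches $2^{\Omega(r^2)}$. The lower bound comes from explicit nonnegative
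matrices with $O(r^2)$ columns. It holds even though every violated point is
added and the run starts from the correct columns. The transition occurs at
the noise level of Mizutani's robustness theorem: below that level $O(r^3)$
iterations suffice for every $\theta$, whereas at eight times that level
$2^{\Omega(r^2)}$ may be needed. The construction also gives polytopes on which
the BottomTop algorithm for linear programming takes exponentially many steps.
\end{abstract}

\section{Introduction}

This paper studies the running time of ellipsoidal rounding (ER), the algorithm
of Mizutani \cite{Miz14} for nonnegative matrix factorization (NMF) under noisy
separability. A $d$-by-$m$ matrix $\M$ is {\it noisy separable} if
\begin{equation}\label{Eq: model}
 \M=\F\W+\N,\qquad \F\in\Real_+^{d\times r},\qquad
 \W=(\I,\K)\bm{\Pi}\in\Real_+^{r\times m},
\end{equation}
where $\bm{\Pi}$ is a permutation matrix and $\N$ is noise. The task, whose
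algorithmic study goes back to Arora et al.\ \cite{Aro12}, is to locate the $r$
{\it basis columns} of $\M$, those corresponding to the block $\I$.

ER projects the columns of $\M$ to $\Real^r$, computes their origin-centered
minimum-volume enclosing ellipsoid (MVEE), and reports the points on its
boundary. Let $\sigma$ be the smallest singular value of $\F$ and $\mu$ the
largest Euclidean norm of a column of $\K$. Under a standard normalization,
Theorem 2 of \cite{Miz14} says that ER finds the basis columns whenever
\begin{equation}\label{Eq: level}
 \|\N\|_2<\tfrac14\sigma(1-\mu).
\end{equation}

To handle large $m$, ER uses a cutting plane strategy, due to Sun and Freund
\cite{Sun04}. The MVEE is computed for a working set of points. Violated points
are then added, and points lying sufficiently far inside, as measured by a
shrinking threshold $\theta<1$, are discarded. Without discarding, at most $m$
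iterations are needed. With it, a point may leave and return many times. The
support given for the strategy in \cite{Miz14} is experimental, which leaves
the following question.

\begin{prob}\label{Prob: main}
How many iterations can the cutting plane strategy of ER take on a noisy
separable matrix? How close to $1$ can $\theta$ be set while a polynomial bound
still holds?
\end{prob}

We answer this up to factors polynomial in $r$. Let
$\|\N\|_2\le\epsilon\sigma$, and fix the parameter $\eta$ that controls how many
points are added.
\begin{itemize}
\item {\bf Lower bound (Theorem \ref{Theo: lower}).}
For $r\ge200$, $n\le r^2/100$ and arbitrarily small $\epsilon>0$, there is a
nonnegative matrix with $O(r^2)$ columns on which more than $2^n$ iterations
are taken whenever $\epsilon^2/(1-\theta)\ge r^{21}2^n$. This matrix also
satisfies $\|\N\|_2\le2\sigma(1-\mu)$.
\item {\bf Upper bound (Theorem \ref{Theo: upper}).}
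The number of iterations is always $O(r^3+r^5\epsilon^2/(1-\theta))$, whatever
$m$ is. Under (\ref{Eq: level}) it is $O(r^3)$ for every $\theta$.
\end{itemize}
Thus the worst case is polynomial in $r$ if and only if
$\epsilon^2/(1-\theta)$ is. If all points off the boundary are discarded, the
strategy can take $2^{\Omega(m)}$ iterations, while $2^m$ is a trivial upper
bound. Moreover, condition (\ref{Eq: level}), which was introduced to guarantee
a correct answer, marks within a factor of eight where the running time can
become exponential.

Section \ref{Sec: outline} sketches the construction and places it among
earlier results. Section \ref{Sec: review} specifies the strategy. Section
\ref{Sec: example} builds the example, and Section \ref{Sec: upper} proves the
upper bounds. Section \ref{Sec: concluding} discusses what remains open.

\subsection{Notation and Symbols}
The all-ones vector is $\e$, and $\e_j$ is the $j$th unit vector. An
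unsubscripted $\|\cdot\|$ is the Euclidean norm of a vector or the $2$-norm of a
matrix. We write $|\D|_{\max}$ and $|\D|_{\rm sum}$ for the maximum and the sum
of the absolute values of the entries of $\D$, and
$\langle\cdot,\cdot\rangle$ for the Frobenius inner product. As in
\cite{Miz14}, $\delta_{\L}(\p)=\p^\top\L\p$. Sets of points are indexed
families, so repeated points are counted separately. The constants in
$O(\cdot)$ and $\Omega(\cdot)$ are absolute, except where $\eta$ is said to be
fixed. Results of \cite{Miz14} are numbered as in its arXiv version.

\section{Outline of the Construction and Comparison with Existing Results}
\label{Sec: outline}

\subsection{Preliminaries}
Every noisy separable matrix in this paper satisfies the assumption made in
\cite{Miz14}.
\begin{assump}\label{Assump}
In (\ref{Eq: model}), $\F$ has rank $r$ and each column of $\W$ sums to one.
\end{assump}
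Let $\U_r$ consist of the top $r$ left singular vectors of $\M$. The
{\it reduced matrix} of $\M$ is $\U_r^\top\M$. Running the strategy on $\M$ means
running it on the columns of the reduced matrix, as ER does.

\subsection{Outline of the Construction}
The starting point is the Klee--Minty cube \cite{Kle72}, on which a method that
adds one violated constraint at a time can be made to count in binary. The cube
is of no use against a method that adds all violated constraints, since the
constraints for the high digits then take effect too early.

We therefore split each constraint into two, whose slacks add up to the
original slack. An oscillating term is added to one slack and subtracted from
the other. At each iteration one of the two is violated, while the other is
slack and gets discarded. At the next iteration their roles are exchanged. The
two are not in the working set together, so the original constraint is not
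enforced. The oscillating term is a linear function of the digits of the
counter, and it pauses exactly when the digit is due to change.

We then place this linear system in the off-diagonal entries of the matrix that
defines the ellipsoid. There is room for $\Theta(r^2)$ digits, and each
constraint is represented by data points very close to a basis vector. The
nonzero slacks along the run are integers of polynomial size. This is why
only one factor of $2^n$ is lost in $1-\theta$, and the bounds match.

\subsection{Related Work}
\begin{itemize}
\item {\bf Ellipsoids in separable NMF.}
Gillis and Vavasis \cite{Gil15} use the MVEE as a preconditioner and compute it
by a similar working set method. Its robustness is analyzed further in
\cite{Miz16,Bar24}. Those theorems concern the quality of the output.

\item {\bf Algorithms for the MVEE.}
First-order methods reach a given tolerance in a number of steps polynomial in
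the dimension and the inverse tolerance \cite{Kha96,Kum05,Tod16}. Working set
methods remain in use for accurate solutions. Ahipa\c{s}ao\u{g}lu, Cipolla and
Gondzio \cite{Ahi25} prove the bound of $m$ iterations for a version without
discarding, and then introduce discarding to keep the subproblems small.

\item {\bf Methods that add one point.}
De Loera, Haddock and Rademacher \cite{DeL20} showed that Wolfe's
minimum-norm-point method is exponential. Disser and Mosis \cite{Dis26} showed
that it generalizes the simplex method, which transfers the Klee--Minty example
to that nonlinear problem.

\item {\bf Methods that use all improving directions.}
The BottomTop algorithm, usually attributed to Kalai, moves from a vertex of a
polytope to the optimum of the face spanned by all improving edges. Schurr and
Szab\'o \cite{Sch05} proved an exponential lower bound for abstract objective
functions on cubes. Friedmann \cite{Fri11} gave exponential bounds for strategy
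iteration in parity games. The idea of stalling such an algorithm with
improvements that keep changing comes from these works.
\end{itemize}

\subsection{Comparison with Existing Results}
The examples of \cite{DeL20,Dis26} insert one point per iteration, and those of
\cite{Sch05,Fri11} are not given as linear programs. Ours inserts all violated
points, is geometric, and lies arbitrarily close to a noiseless separable
instance. Its length is exponential in the square of the dimension of the
points. We know of no earlier superpolynomial lower bound for the strategy of
\cite{Sun04,Miz14}, or for BottomTop with a linear objective.

Our upper bounds use two familiar tools: the progress estimate behind
first-order methods \cite{Kha96,Kum05}, and Clarkson's observation \cite{Cla95}
that the violated constraints always include a member of a fixed optimal basis.
What we add is a bound for exact termination with discarding, and its quadratic
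dependence on the noise.

\section{Review of the MVEE and the Cutting Plane Strategy}\label{Sec: review}

For a finite set $\TC$ spanning $\Real^r$, the MVEE is given by
\[
 \Primal(\TC):\quad\text{maximize }\ln\det\L\quad\text{subject to}\quad
 \delta_{\L}(\p)\le1\ \ (\p\in\TC),\quad\L\succ\0.
\]
A point is {\it active} for $\L$ if $\delta_{\L}(\p)=1$, and {\it violated} if
$\delta_{\L}(\p)>1$. The optimal solution exists and is unique. A feasible $\L$
is optimal if and only if
\begin{equation}\label{Eq: KKT}
 \L^{-1}=\sum_{\p}z_{\p}\,\p\p^\top\quad\text{with}\quad z_{\p}\ge0,
\end{equation}
where the sum runs over the active points of $\TC$; see \cite{Tod16}. Taking
the inner product with $\L$ shows that $\sum z_{\p}=r$.

Algorithm \ref{Alg: CP} is the implementation in Section 5.1 of \cite{Miz14},
with $\p$ and $-\p$ treated as one point. We call any set that its Step 1 can
produce a {\it greedy start}; the procedure is that of Kumar and
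Y{\i}ld{\i}r{\i}m \cite{Kum05}.

\begin{algorithm}[ht]
\caption{Cutting Plane Strategy}\label{Alg: CP}
\textbf{Input:} A set $\SC$ of $m$ points spanning $\Real^r$,
$\theta\in(0,1)$, and $\eta\ge1$.\\
\textbf{Output:} The optimal solution $\L^*$ of $\Primal(\SC)$.
\begin{enumerate}
\item[\textbf{1:}] For $j=1,\ldots,r$, take a direction $\vv_j\ne\0$ orthogonal
to the points chosen so far, and choose $\p\in\SC$ maximizing
$|\vv_j^\top\p|$. Let $\SC^1$ be the chosen points, and set $k=1$.
\item[\textbf{2:}] Let $\L^k$ solve $\Primal(\SC^k)$. If no point of $\SC$ is
violated, output $\L^k$ and stop.
\item[\textbf{3:}] Form $\SC^{k+1}$ from $\SC^k$ as follows. Discard the points
with $\delta_{\L^k}(\p)\le\theta$. Add the
$m_0=\max\{1,\lceil(m-2r)/\eta\rceil\}$ violated points with the largest
$\delta_{\L^k}(\p)$, or all violated points if there are fewer. Increase $k$ and
return to Step 2.
\end{enumerate}
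\end{algorithm}

The number of iterations, denoted by $T$, is the number of executions of Step
2. Active points are never discarded, so every $\SC^k$ spans $\Real^r$ by
(\ref{Eq: KKT}). Applying an invertible linear map to $\SC$ preserves the greedy
starts and all values $\delta_{\L^k}(\p)$. Hence it preserves the possible runs
of the algorithm.

\section{Description and Analysis of the Example}\label{Sec: example}

\subsection{A Linear System That Counts}

Fix $n\ge1$. A vector $\y\in\Real^{8n}$ is divided into $n$ blocks. Block $j$
has five {\it restricted} variables
$\alpha_j^+,\alpha_j^-,\beta_j^+,\beta_j^-,\gamma_j$ and three free variables
$\lambda_j,\kappa_j,\omega_j$. For $j=1,\ldots,n$, we impose
\begin{subequations}\label{Eq: system}
\begin{align}
 \lambda_j&=\alpha_j^++\beta_j^++\alpha_j^-+\beta_j^-,\label{E1}\\
 \lambda_{j+1}&=\alpha_j^++\beta_j^+-\alpha_j^--\beta_j^-,\label{E2}\\
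 2\lambda_j+2\omega_j&=\beta_j^++\beta_j^--\gamma_j,\label{E3}\\
 \kappa_j&=\kappa_{j-1},\label{E4}\\
 \omega_j&=\omega_{j-1}+\kappa_{j-1}-\lambda_{j-1}.\label{E5}
\end{align}
\end{subequations}
Here $\lambda_{n+1}$ is the constant $1$, and for $j=1$ the last two equations
are replaced by $\kappa_1=\lambda_1$ and $\omega_1=0$. We write these $5n$
equations as $\HH\y=\bb$. Each row of $\HH$ is a nonzero integer vector of
$1$-norm at most $7$ and involves at most two consecutive blocks. The cost to be
minimized is
\[
 \cc^\top\y=\sum_{j=1}^n\bigl(n^22^{j+2}\lambda_j+\gamma_j\bigr),
 \qquad\text{so that}\qquad\|\cc\|_1\le8n^22^n-1.
\]
The inequalities $y_i\ge0$ for the restricted variables are the constraints
that will be added and discarded. We never impose all of them at once.

For $0\le t<2^n$ with binary expansion $t=\sum_jt_j2^{j-1}$, we define a vector
$\y^t$. Its free variables are
\[
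 \lambda_j=2t_j-1,\qquad\kappa_j=\lambda_1,\qquad
 \omega_j=\sum_{l<j}(\lambda_1-\lambda_l).
\]
Put $s_j=\lambda_j\lambda_{j+1}\in\{\pm1\}$ and $\chi_j=2\lambda_j+2\omega_j$.
We say that block $j$ is {\it fresh} at time $t$ if
$t\equiv2^{j-1}\pmod{2^j}$, {\it due} if $t\equiv2^{j-1}-1\pmod{2^j}$, and
{\it locked} otherwise. The restricted variables of $\y^t$ are
$\alpha_j^{-s_j}=\beta_j^{-s_j}=0$ and
\[
 (\alpha_j^{s_j},\beta_j^{s_j},\gamma_j)=
 \begin{cases}
 (\lambda_j-\chi_j,\ \chi_j,\ 0)&\text{if block $j$ is locked},\\
 (\lambda_j,\ 0,\ -\chi_j)&\text{if block $j$ is fresh or due}.
 \end{cases}
\]
Let $\ZC_t$ be the set of restricted variables that vanish in $\y^t$.

\begin{lemm}\label{Lemm: signs}
Let $0\le t<2^n$.
\begin{enumerate}[(a)]
\item $\y^t$ is an integer solution of $\HH\y=\bb$ with
$\|\y^t\|_\infty\le4n$. The set $\ZC_t$ has exactly three variables from each
block, and some restricted variable is negative.
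\item If $t\ge1$, every restricted variable $i$ satisfies
\[
 y_i^t=0\ \Rightarrow\ y_i^{t-1}\le0,\qquad\text{and}\qquad
 y_i^{t-1}\le0\ \Rightarrow\ y_i^t\ge0.
\]
\end{enumerate}
\end{lemm}
\begin{proof}
The equations hold by substitution, and the norm bound follows from
$|\omega_j|\le2(n-1)$. A fresh block has $(\lambda_j,\omega_j)=(1,0)$, and a
due block has $(\lambda_j,\omega_j)=(-1,0)$. In general,
\[
 \chi_j=\begin{cases}
 2\lambda_j-4\,|\{l<j:t_l=1\}|&\text{if $t$ is even},\\
 2\lambda_j+4\,|\{l<j:t_l=0\}|&\text{if $t$ is odd}.
 \end{cases}
\]
Hence a locked block has $\chi_j\le-2$ for even $t$ and $\chi_j\ge2$ for odd
$t$. The signs are therefore as follows.
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
State of block $j$&$\alpha_j^{s_j}$&$\beta_j^{s_j}$&$\gamma_j$\\
\hline
fresh&$+$&$0$&$-$\\
locked, $t$ odd&$-$&$+$&$0$\\
locked, $t$ even&$+$&$-$&$0$\\
due&$-$&$0$&$+$\\
\hline
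\end{tabular}
\end{center}
This proves (a).

For (b), it is enough to show that in one time step a positive variable becomes
negative and a nonpositive variable becomes nonnegative. Block $1$ alternates
between due and fresh. A block $j\ge2$ is fresh at an even time, is then locked
at odd and even times alternately, becomes due at an odd time, and is then
fresh again. An increment of the counter flips digits $1,\ldots,l$, where $l$
is the due block. So $s_j$ changes only in the step from due to fresh.

Every other step goes from the first or third row of the table to the second or
fourth, or from the second row to the third. In each case the claim can be read
from the table. In the step from due to fresh, the old $\alpha_j^{s_j}$ goes
from $-1$ to $0$, the new one goes from $0$ to $1$, both $\beta_j^\pm$ stay at
$0$, and $\gamma_j$ goes from $2$ to $-2$.
\end{proof}

The next lemma says that $\y^t$ minimizes the cost subject to $\HH\y=\bb$ and
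$y_i\ge0$ for $i\in\ZC_t$, in a form that tolerates errors.

\begin{lemm}\label{Lemm: sharp}
Let $\x\in\Real^{8n}$ satisfy $\|\HH\x\|_\infty\le\nu$ and $x_i\ge-\nu$ for all
$i\in\ZC_t$. Then
\[
 \cc^\top\x\ge\frac{\|\x\|_\infty}{50n^2}-400n^42^n\nu.
\]
\end{lemm}
\begin{proof}
In this proof the names $\alpha_j^\pm,\ldots,\omega_j$ refer to the entries of
$\x$, with $\lambda_{n+1}=0$. The signs $s_j$ are those of time $t$. Let
$\x_{\ZC}$ be the restriction of $\x$ to $\ZC_t$, and put
$Q_j=\alpha_j^{-s_j}+\beta_j^{-s_j}$. Let $R_j$ be the remaining variable of
block $j$ in $\ZC_t$, which is $\gamma_j$ or $\beta_j^{s_j}$.

We first show that every $\x$ satisfies
\begin{equation}\label{Eq: inverse}
 \|\x\|_\infty\le50n^2\max\{\|\HH\x\|_\infty,\|\x_{\ZC}\|_\infty\}.
\end{equation}
By homogeneity, suppose that the maximum is at most $1$. Rows (\ref{E1}) and
(\ref{E2}) give $|\lambda_j-s_j\lambda_{j+1}-2Q_j|\le2$, so
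$|\lambda_j|\le6n$. Rows (\ref{E4}) and (\ref{E5}) then give $|\kappa_j|\le7n$
and $|\omega_j|\le13n^2$. By (\ref{E3}), whichever of $\beta_j^{s_j}$ and
$\gamma_j$ is not $R_j$ has absolute value at most $41n^2$. Finally (\ref{E1})
gives $|\alpha_j^{s_j}|\le50n^2$. This proves (\ref{Eq: inverse}). In
particular, $\x\mapsto(\HH\x,\x_{\ZC})$ is a bijection of $\Real^{8n}$.

Next consider the case $\nu=0$, and put $Q=\sum_jQ_j$. Now
$\lambda_j=s_j\lambda_{j+1}+2Q_j$ with $Q_j\ge0$. Thus $|\lambda_j|\le2Q$ and
$\lambda_j\ge2Q_j-2\sum_{l>j}Q_l$, which yields
\[
 \sum_jn^22^{j+2}\lambda_j\ge
 8n^2\sum_lQ_l\Bigl(2^l-\sum_{j=1}^{l-1}2^j\Bigr)=16n^2Q.
\]
Also $|2\lambda_j+2\omega_j|\le8nQ$, so (\ref{E3}) gives
$\gamma_j\ge R_j-8nQ$. Therefore
\[
 \cc^\top\x\ge8n^2Q+\sum_jR_j\ge\|\x_{\ZC}\|_\infty
 \ge\|\x\|_\infty/(50n^2).
\]

For general $\nu$, let $\x'$ solve $\HH\x'=\0$ and $x'_i=\max\{x_i,0\}$ for
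$i\in\ZC_t$. By (\ref{Eq: inverse}), $\|\x-\x'\|_\infty\le50n^2\nu$. Applying the
case $\nu=0$ to $\x'$, we obtain
$\cc^\top\x\ge\|\x\|_\infty/(50n^2)-(1+50n^2\|\cc\|_1)\nu$, and the lemma
follows.
\end{proof}

Before turning to ellipsoids, we record what these lemmas mean for linear
programming.

\begin{coro}\label{Coro: BottomTop}
For every $n\ge1$, there are a polytope of dimension $2n$ with at most $5n+1$
facets, a linear objective, and a starting vertex from which BottomTop takes at
least $2^n-1$ steps.
\end{coro}
\begin{proof}
Eliminate the free variables using (\ref{E1}), (\ref{E4}) and (\ref{E5}). This
leaves $2n$ equations $\bar\HH\y=\bar\bb$ in $5n$ variables, with a cost
$\bar\cc$. Consider maximizing $\bar\bb^\top\z$ subject to
$\bar\HH^\top\z\le\bar\cc$.

By Lemma \ref{Lemm: sharp} with $\nu=0$, the $2n$ variables outside $\ZC_t$ form
a basis with positive reduced costs. This basis gives a nondegenerate vertex
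$\z^t$, whose tight inequalities have the nonzero multipliers $y_i^t$. The
improving edges at $\z^t$ span the face on which the inequalities with
$y_i^t>0$ stay tight. For $t+1<2^n$, this face contains $\z^{t+1}$ by Lemma
\ref{Lemm: signs}(b). For any $\z$ in the face,
\[
 \bar\bb^\top(\z^{t+1}-\z)=\sum_iy_i^{t+1}(\bar\cc-\bar\HH^\top\z)_i.
\]
By Lemma \ref{Lemm: signs}(b) again, every term is nonnegative, and all terms
vanish only at $\z=\z^{t+1}$. So BottomTop moves from $\z^t$ to $\z^{t+1}$. The
polyhedron is pointed, and hence one further inequality, slack at all its
vertices, makes it bounded without affecting these steps.
\end{proof}

\subsection{Realization as an MVEE Problem}\label{Subsec: realization}

Let $r\ge200$, $1\le n\le r^2/100$, $0<\epsilon\le1/4$ and $\eta\ge1$. We use
the three scales
\[
 \tau=\epsilon r^{-2},\qquad\varphi=\tau2^{-n}r^{-8},\qquad
 \zeta=\varphi r^{-9},\qquad\text{so that}\qquad
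 \tau\zeta=\epsilon^22^{-n}r^{-21}.
\]

We begin by placing the variables in a symmetric matrix. Let
$h=\lceil r/10\rceil$; then $n\le h^2$ and $h+8(h+1)\le r$. Divide the indices
into two {\it sides}, $\AC=\{1,\ldots,h\}$ and $\BC=\{h+1,\ldots,r\}$. Number
the variables $i=1,\ldots,8n$ block by block, and give variable $i$ the column
\[
 b(i)=h+1+\bigl(i\bmod8(h+1)\bigr)\in\BC.
\]
Row $a\in\AC$ {\it holds} the variables of the blocks $j$ with
$(a-1)h+1\le j\le ah+1$. The variables held by one row have distinct columns.
Each variable is held by one row or by two adjacent rows, and we call the first
of them $a(i)$. All variables of any one equation in (\ref{Eq: system}) are held
by a common row.

Let $\Gamma(\y)$ be the symmetric matrix that has $y_i$ in positions $(a,b(i))$
and $(b(i),a)$ for every row $a$ holding $i$. Its other positions are zero and
are called {\it vacant}. Let $\C$ be the symmetric matrix that has $c_i/2$ in
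positions $(a(i),b(i))$ and $(b(i),a(i))$ and is zero elsewhere. Define
\[
 \G=\I-\varphi\C,\qquad\Y_t=\G^{-2}+\zeta\,\Gamma(\y^t-\y^0)
 \quad(0\le t<2^n).
\]
The algorithm will be made to pass through $\Y_1,\Y_2,\ldots$. From
$|\C|_{\rm sum}=\|\cc\|_1\le r^42^n$ and $\|\y^t\|_\infty\le4n$, we get
\begin{equation}\label{Eq: estimates}
 \|\G-\I\|\le\varphi|\C|_{\rm sum}\le\tau r^{-4},\qquad
 \|\Gamma(\y^t-\y^0)\|\le r^3/4,\qquad\|\Y_t-\I\|\le\tau.
\end{equation}

The constraints are encoded by the following pairs $(a,\uu)$, which we call
{\it tests}. A sign $\pm$ stands for two tests.
\begin{enumerate}[(T1)]
\item $(a,\pm\e_b)$, for each vacant position $(a,b)$ with $a\ne b$.
\item $(b(i),\pm(\e_a-\e_{a+1}))$, for each variable $i$ held by two rows $a$
and $a+1$.
\item $(a,\pm\sum_iH_{li}\e_{b(i)})$, for each equation $l$, where $a$ is a
fixed row holding all its variables.
\item $(a(i),-\e_{b(i)})$, for each restricted variable $i$.
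\end{enumerate}
In every test $(a,\uu)$, the vector $\uu$ is a nonzero integer vector supported
on one side, with $u_a=0$ and $\|\uu\|_1\le7$. The test gives the point
\[
 \p=\frac{\q}{\sqrt{\rho}},\qquad\q=\e_a+\tau\uu,\qquad
 \rho=\begin{cases}
 \q^\top\Y_0\q&\text{for (T1)--(T3)},\\
 \q^\top\Y_0\q+2\tau\zeta y_i^0&\text{for (T4)}.
 \end{cases}
\]
By (\ref{Eq: estimates}), $|\rho-1|\le2\tau$ and $\|\p-\e_a\|\le10\tau$. We call
the points of (T1)--(T3) {\it permanent}, and denote the point of (T4) for
variable $i$ by $\p_i$. We also include the points
\[
 \g_a=\sqrt{1-\tau\zeta}\;\G\e_a,\qquad a=1,\ldots,r,
\]
which satisfy $\|\g_a-\e_a\|\le10\tau$. So far there are at most
$2r(r-1)+31n+r\le3r^2$ points. We complete them to a set $\SC$ of
$m=\lceil3\eta r^2\rceil+2r$ points with copies of $\e/r$, called
{\it fillers}. Then $m_0\ge3r^2$.

\begin{lemm}\label{Lemm: values}
Let $0\le t<2^n$.
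\begin{enumerate}[(a)]
\item Every permanent point is active for $\Y_t$, and
$\delta_{\Y_t}(\p_i)=1-2\tau\zeta y_i^t/\rho$ with the $\rho$ of $\p_i$. In
particular, $\delta_{\Y_t}(\p_i)\le1-\tau\zeta$ if $y_i^t>0$.
\item $\delta_{\Y_t}(\g_a)<1$ for all $a$, and $\delta_{\Y_t}(\e/r)\le2/r$.
\item $\{\g_1,\ldots,\g_r\}$ is a greedy start.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) The matrix $\Gamma(\y)$ vanishes on $\AC\times\AC$ and $\BC\times\BC$, so
$\q^\top\Gamma(\y)\q=2\tau\e_a^\top\Gamma(\y)\uu$. This equals $0$ for (T1) and
(T2), $\pm2\tau(\HH\y)_l$ for (T3), and $-2\tau y_i$ for (T4). Take
$\y=\y^t-\y^0$, and recall that $\y^t$ is an integer vector.

(b) Let $\E=\Gamma(\y^t-\y^0)$. Since $E_{aa}=0$, (\ref{Eq: estimates}) gives
$|\e_a^\top\G\E\G\e_a|\le3\|\G-\I\|\|\E\|\le\tau$. Thus
$\delta_{\Y_t}(\g_a)\le(1-\tau\zeta)(1+\tau\zeta)<1$. The bound for fillers
follows from $\|\Y_t\|\le2$.

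(c) Take $\vv_j=\G^{-1}\e_j$. It is orthogonal to $\g_a$ for $a\ne j$, and
$(\vv_j^\top\g_j)^2=1-\tau\zeta$. For the point $\p$ of a test $(a,\uu)$, part
(a) gives $\|\G^{-1}\p\|^2=\delta_{\Y_0}(\p)\le1+16n\tau\zeta$. Since
$\|\G^{-1}\p-\p\|\le4\tau r^{-4}$, at least two entries of $\G^{-1}\p$ have
absolute value at least $\tau/2$, namely entry $a$ and one in the support of
$\uu$. So, for every $j$,
\[
 (\vv_j^\top\p)^2\le1+16n\tau\zeta-\tau^2/4<1-\tau\zeta.
\]
For a filler, the left side is at most $2/r$. Hence Step 1 chooses $\g_j$.
\end{proof}

\begin{lemm}\label{Lemm: optimal}
Suppose that $\TC\subseteq\SC$ contains all permanent points and all $\p_i$ with
$i\in\ZC_t$, and that no point of $\TC$ is violated for $\Y_t$. Then $\Y_t$ is
the optimal solution of $\Primal(\TC)$.
\end{lemm}
\begin{proof}
Let $\Y_t+\D$ be feasible. By concavity of $\ln\det$, it suffices to show that
$\langle\Y_t^{-1},\D\rangle\le0$. Lemma \ref{Lemm: values}(a) gives
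\begin{equation}\label{Eq: test}
 D_{aa}+2\tau\e_a^\top\D\uu+\tau^2\uu^\top\D\uu\le0
\end{equation}
for all tests (T1)--(T3), and for the tests (T4) with $i\in\ZC_t$. Define
$\nu$ by $\tau\nu=\max_a|D_{aa}|$.

For $a\ne b$ on the same side, (T1) gives
$D_{aa}+2\tau|D_{ab}|+\tau^2D_{bb}\le0$. Hence every entry of $\D$ in
$\AC\times\AC$ or $\BC\times\BC$ has absolute value at most $\nu$. Also
$D_{aa}\le\tau^3\nu$ for all $a$, so some diagonal entry equals $-\tau\nu$, and
\[
 \tr\D\le-\tau\nu+r\tau^3\nu\le-\tau\nu/2.
\]
Since $|\uu^\top\D\uu|\le49\nu$ and $49\tau\le1$, each inequality
(\ref{Eq: test}) now implies $\e_a^\top\D\uu\le\nu$.

Define $\x$ by $x_i=D_{a(i)b(i)}$. The tests (T1) and (T2) give
$|\D-\Gamma(\x)|_{\max}\le\nu$. Then (T3) gives $\|\HH\x\|_\infty\le8\nu$, and
(T4) gives $x_i\ge-\nu$ for $i\in\ZC_t$. By Lemma \ref{Lemm: sharp} and
$n\le r^2/100$,
\[
 \langle\C,\D\rangle=\cc^\top\x\ge r^{-4}\|\x\|_\infty-r^82^n\nu/16.
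\]
The matrix $\C^2$ is supported on $\AC\times\AC$ and $\BC\times\BC$, so
$\varphi^2\langle\C^2,\D\rangle\le\varphi^2|\C|_{\rm sum}^2\nu\le\tau^2\nu$.
Consequently,
\begin{align*}
 \langle\G^2,\D\rangle
 &=\tr\D-2\varphi\langle\C,\D\rangle+\varphi^2\langle\C^2,\D\rangle\\
 &\le-\tau\nu/2-2\varphi r^{-4}\|\x\|_\infty+\tau\nu/8+\tau^2\nu\\
 &\le-2\varphi r^{-4}(\nu+\|\x\|_\infty)\le-2\varphi r^{-4}|\D|_{\max}.
\end{align*}
Finally, $\Y_t^{-1}-\G^2=\Y_t^{-1}(\Y_0-\Y_t)\Y_0^{-1}$ has norm at most
$\zeta r^3$ by (\ref{Eq: estimates}). Therefore
\[
 \langle\Y_t^{-1}-\G^2,\D\rangle\le\zeta r^5|\D|_{\max}
 =\varphi r^{-4}|\D|_{\max}.
\]
Adding the last two displays completes the proof.
\end{proof}

\begin{prop}\label{Prop: run}
Let $1-\theta\le\tau\zeta$, and run Algorithm \ref{Alg: CP} on $\SC$ from
$\SC^1=\{\g_1,\ldots,\g_r\}$. Then $\L^{t+1}=\Y_t$ for $1\le t<2^n$, and
$T>2^n$.
\end{prop}
\begin{proof}
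We show by induction on $t$ that $\SC^{t+1}$ consists of the permanent points,
the $\p_i$ with $y_i^{t-1}\le0$, and possibly some of the $\g_a$. No filler is
violated in these iterations and $m_0\ge3r^2$, so Step 3 adds all violated
points.

By (\ref{Eq: KKT}), $\L^1=(\sum_a\g_a\g_a^\top)^{-1}=\Y_0/(1-\tau\zeta)$. By
Lemma \ref{Lemm: values}, its violated points are the permanent points and the
$\p_i$ with $y_i^0\le0$. This is the claim for $t=1$.

Assume the claim for $t$. By Lemmas \ref{Lemm: signs}(b) and
\ref{Lemm: values}, the set $\SC^{t+1}$ contains every $\p_i$ with $i\in\ZC_t$
and no point violated for $\Y_t$. Lemma \ref{Lemm: optimal} gives
$\L^{t+1}=\Y_t$. Some restricted variable of $\y^t$ is negative, so the
algorithm does not stop. Step 3 keeps the permanent points and the $\p_i$ with
$y_i^t=0$, and adds exactly the $\p_i$ with $y_i^t<0$. If $y_i^t>0$, then
$\delta_{\Y_t}(\p_i)\le1-\tau\zeta\le\theta$, so $\p_i\notin\SC^{t+2}$. This is
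the claim for $t+1$.
\end{proof}

\subsection{Lower Bound for a Noisy Separable Matrix}

Let $\P$ be the matrix whose columns are the points of $\SC$, beginning with
$\g_1,\ldots,\g_r$. Put $\J=\e\e^\top/r$ and $\M=(\I+\J)\P$.

\begin{lemm}\label{Lemm: separable}
$\M$ is nonnegative and noisy separable, and its first $r$ columns are the
basis columns. The condition number of $\F$ is at most $2$, and
$\|\N\|\le\sigma\min\{\epsilon,2(1-\mu)\}$.
\end{lemm}
\begin{proof}
Let $\P_0$ be obtained from $\P$ by replacing $\g_a$, and the point of each test
$(a,\uu)$, with $\e_a$. At most $3r^2$ columns change, each by at most $10\tau$
in norm. Every entry of $(\I+\J)\P_0$ is at least $1/r\ge20\tau$, and
$\|\I+\J\|=2$. Hence $\M\ge\0$.

Let $\bar\epsilon=\epsilon/2$ and
\[
 \F=(1-\bar\epsilon)^{-1}(\I-\J)+2\J.
\]
This matrix is nonnegative, and its singular values are $2$ and
$\sigma=(1-\bar\epsilon)^{-1}$. As the columns of $\W$, take $\e_a$ for $\g_a$,
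$(1-\bar\epsilon)\e_a+\bar\epsilon\e/r$ for a test $(a,\uu)$, and $\e/r$ for a
filler. Assumption \ref{Assump} holds, and
$1-\mu\ge\bar\epsilon(1-r^{-1/2})\ge0.9\bar\epsilon$.

The matrices $\F\W$ and $(\I+\J)\P_0$ agree outside the first $r$ columns, where
they differ by $\bar\epsilon\sigma(\I-\J)$. So $\N=\M-\F\W$ satisfies
\[
 \|\N\|\le\bar\epsilon\sigma+20\sqrt3\,r\tau\le1.5\,\bar\epsilon\sigma,
\]
which implies both bounds.
\end{proof}

Since $d=r$, the reduced matrix of $\M$ is an invertible linear image of $\P$.
Proposition \ref{Prop: run} and Lemmas \ref{Lemm: values}(c) and
\ref{Lemm: separable} therefore give our main result.

\begin{theo}\label{Theo: lower}
Let $r\ge200$ and $1\le n\le r^2/100$ be integers, $0<\epsilon\le1/4$, and
$\eta\ge1$. There is a nonnegative noisy separable matrix with $r$ rows and
$m=\lceil3\eta r^2\rceil+2r$ columns with the following properties.
\begin{enumerate}[(a)]
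\item $\F$ has condition number at most $2$, $\|\N\|_2\le\epsilon\sigma$, and
$\|\N\|_2\le2\sigma(1-\mu)$.
\item The basis columns form a greedy start. From this start, Algorithm
\ref{Alg: CP} takes more than $2^n$ iterations for every $\theta$ with
$0<1-\theta\le\epsilon^22^{-n}r^{-21}$.
\end{enumerate}
\end{theo}

\begin{remark}
The same proof applies if Step 3 discards every inactive point. Also, each of
the first $2^n$ iterations has a point with $\delta_{\L^k}(\p)>1+\tau\zeta$. So
the bound persists if the algorithm stops as soon as no violation exceeds
$1-\theta$.
\end{remark}

\begin{remark}
For rational $\epsilon$, the constraint matrices $\p\p^\top$ of Section
\ref{Subsec: realization} are rational. Their encoding length is polynomial in
$r$ and in that of $\epsilon$. Thus the number of iterations for $\Primal(\SC)$
is not bounded by any polynomial in the input length and
$\ln(1/(1-\theta))$.
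\end{remark}

\section{Matching Upper Bounds}\label{Sec: upper}

We now consider an arbitrary run of Algorithm \ref{Alg: CP}. For positive
definite $\L$ and $\L'$, let $\dist(\L,\L')$ be the least $x\ge0$ such that
$e^{-x}\L\preceq\L'\preceq e^x\L$. Write $\delta_k=\delta_{\L^k}$ and
\[
 \Phi_k=\ln\frac{\det\L^k}{\det\L^*},\qquad
 \Delta_k=\dist(\L^k,\L^{k+1}),\qquad
 v_k=\max_{\p\in\SC}\delta_k(\p)-1.
\]
We also put $k_0=\lceil3r\ln r\rceil+1$,
$\ell=\lfloor\eta\rfloor+2r+r(r+1)/2+1$, and $f(x)=x^2/(2+x)$. The function $f$
is convex and increasing for $x\ge0$.

\subsection{Bound for a General Point Set}

\begin{lemm}\label{Lemm: progress}
Let $\L$ solve $\Primal(\TC)$. If $\L'\succ\0$ satisfies $\delta_{\L'}(\p)\le1$
at every $\p\in\TC$ active for $\L$, then
$\ln\det\L-\ln\det\L'\ge f(\dist(\L,\L'))$.
\end{lemm}
\begin{proof}
Let $e^{x_1},\ldots,e^{x_r}$ be the eigenvalues of $\L^{-1}\L'$, so that the
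distance is $x=\max_i|x_i|$. By (\ref{Eq: KKT}), their sum is at most $r$. Hence
\[
 -\sum_ix_i\ge\sum_i(e^{x_i}-1-x_i)\ge e^{-x}-1+x\ge f(x),
\]
where the last step uses $e^{-x}\ge(2-x)/(2+x)$.
\end{proof}

The lemma applies to $\L=\L^k$ with $\L'=\L^{k+1}$ or $\L'=\L^*$. Moreover,
$\L^k/(1+v_k)$ is feasible for $\Primal(\SC)$, and Step 3 adds a most violated
point. Thus, for $k<T$,
\begin{equation}\label{Eq: progress}
 \Phi_k-\Phi_{k+1}\ge f(\Delta_k),\qquad
 \Phi_k\le r\ln(1+v_k)\le r\Delta_k.
\end{equation}
In particular $\Phi_k$ strictly decreases. No working set repeats, and so
$T\le2^m$.

\begin{lemm}\label{Lemm: rate}
$\Phi_k\le3r^2/(k-k_0)$ for $k_0<k\le T$.
\end{lemm}
\begin{proof}
We first recall why $\Phi_1\le r\ln r$; cf.\ \cite{Kum05}. Let $\V$ and $\Q$ have
as columns the directions $\vv_j$ and the chosen points $\q_j$ of Step 1. Then
$\V^\top\Q$ is triangular with nonzero diagonal, and $\L^1=(\Q\Q^\top)^{-1}$. By
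(\ref{Eq: KKT}), $\vv_j^\top(\L^*)^{-1}\vv_j\le r(\vv_j^\top\q_j)^2$. Hadamard's
inequality gives $\det(\V^\top(\L^*)^{-1}\V)\le r^r\det(\V^\top\Q)^2$, as
required.

By (\ref{Eq: progress}), $\Phi_k$ drops by at least $1/3$ per iteration while
$\Phi_k\ge r$. So $\Phi_{k_0}\le r$. From then on it drops by at least
$\Phi_k^2/(3r^2)$, and $1/\Phi_k$ grows by at least $1/(3r^2)$ per iteration.
\end{proof}

\begin{lemm}\label{Lemm: window}
If $k+\ell\le T$, there are $\p\in\SC$ and $k\le l<l'<k+\ell$ with
$\delta_l(\p)\le\theta$ and $\delta_{l'}(\p)>1$.
\end{lemm}
\begin{proof}
It suffices to find a point that is added twice in iterations
$k,\ldots,k+\ell-1$, since it must be discarded in between. Suppose that there
is none. Then at most $m/m_0\le\eta+2r$ of these iterations add $m_0$ points.
The others add all violated points.

By Carath\'eodory's theorem, (\ref{Eq: KKT}) holds for $\L^*$ with a set $\TC^*$
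of at most $r(r+1)/2$ points, and $\L^*$ solves $\Primal(\TC^*)$. For $i<T$ we
have $\det\L^i>\det\L^*$, so some point of $\TC^*$ is violated for $\L^i$. Hence
at most $r(r+1)/2$ of the iterations add all violated points. The two counts sum
to less than $\ell$, a contradiction.
\end{proof}

\begin{lemm}\label{Lemm: count}
Let $k'\ge1$ be an integer and $a_1,a_2>0$. Suppose that
$\Phi_k\le a_1/(k-k')$ for $k'<k\le T$, and $\Phi_k-\Phi_{k+\ell}\ge a_2$ for
$k'\le k\le T-\ell$. Then $T\le k'+\ell+1+2\sqrt{\ell a_1/a_2}$.
\end{lemm}
\begin{proof}
Let $i=\lceil\sqrt{\ell a_1/a_2}\,\rceil$. If $T\ge k'+i$, then
$a_2\lfloor(T-k'-i)/\ell\rfloor\le\Phi_{k'+i}\le a_1/i$. Thus in any case
$T\le k'+i+\ell+\ell a_1/(ia_2)$.
\end{proof}

Lemma \ref{Lemm: window} implies
$\Delta_k+\cdots+\Delta_{k+\ell-1}\ge\ln(1/\theta)\ge1-\theta$. By
(\ref{Eq: progress}) and the convexity of $f$, we get
$\Phi_k-\Phi_{k+\ell}\ge(1-\theta)^2/(3\ell)$. Lemmas \ref{Lemm: rate} and
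\ref{Lemm: count} now give a bound that is independent of $m$.

\begin{prop}\label{Prop: general}
For every input and every greedy start,
$T\le k_0+\ell+1+6r\ell/(1-\theta)$.
\end{prop}

\subsection{Bound for a Noisy Separable Matrix}

Let $\xi\ge0$. We call $\SC$ {\it $\xi$-peaked} if it can be partitioned into
classes $\CC_1,\ldots,\CC_r$ such that $\e_j\in\CC_j$ and
\begin{equation}\label{Eq: peaked}
 \|\p-\e_j\|\le20\,(1-\|\p\|^2+\xi)\qquad\text{for all }\p\in\CC_j.
\end{equation}
The first step of the next proof follows Lemma 2 of \cite{Miz14}.

\begin{lemm}\label{Lemm: peaked}
Let $\M$ be noisy separable with $\|\N\|\le\epsilon\sigma$ and
$\epsilon\le1/4$. After an invertible linear map, the columns of its reduced
matrix form an $11\epsilon$-peaked set. If (\ref{Eq: level}) holds, they form a
$0$-peaked set.
\end{lemm}
\begin{proof}
Let $\F+\N_1$ be the basis columns, and put $\G=\U_r^\top(\F+\N_1)$. Since
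$\|(\I-\U_r\U_r^\top)\M\|\le\|\N\|$, the smallest singular value of $\G$ is at
least $\sigma-2\|\N\|\ge\sigma/2$. Apply $\G^{-1}$ to the reduced matrix. The
basis columns become $\e_1,\ldots,\e_r$. Any other column $\F\w+\n$ becomes
\[
 \p=\w+\G^{-1}\U_r^\top(\n-\N_1\w).
\]
Here $\n-\N_1\w$ is the product of $\N$ and a vector of norm at most $\sqrt2$.
Therefore $\|\p-\w\|\le3\|\N\|/\sigma\le3\epsilon$.

Assign $\p$ to a class $j$ for which $w_j$ is largest. Since $\|\w\|^2\le w_j$,
we have $\|\w-\e_j\|\le2(1-w_j)\le2(1-\|\w\|^2)$. Together with
$\|\p\|^2\le\|\w\|^2+9\epsilon$, this gives
$\|\p-\e_j\|\le2(1-\|\p\|^2+11\epsilon)$, which implies the first claim.

Under (\ref{Eq: level}), $\|\p-\w\|\le\frac34(1-\|\w\|)$. Hence
$1-\|\p\|\ge\frac14(1-\|\w\|)\ge0$, and
$\|\p-\e_j\|\le5(1-\|\w\|)\le20(1-\|\p\|^2)$.
\end{proof}

In a peaked set, the points that matter lie within $O(\xi)$ of the $\e_j$. This
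helps in two ways. The gap $\Phi_k$ closes faster, and the ellipsoid must move
further before a discarded point is violated again. Each effect gains one
factor of $\xi$.

\begin{prop}\label{Prop: peaked}
If $\SC$ is $\xi$-peaked, then $T=O(r^3+\ell+r^3\ell\xi^2/(1-\theta))$. If
$\xi=0$, then $T=O(r^3)$.
\end{prop}
\begin{proof}
Let $c_0>0$ be a sufficiently small absolute constant. If $\xi>c_0/r$, the claim
follows from Proposition \ref{Prop: general}. So let $\xi\le c_0/r$. Put
$k_1=k_0+\lceil3r^3/c_0\rceil$ and $k_2=k_1+2r$. We may assume $T>k_2$, and we
consider only iterations $k\ge k_1$. For these, $\Phi_k\le c_0/r$ by Lemma
\ref{Lemm: rate}.

{\it Step 1: the ellipsoids are nearly round.}
By (\ref{Eq: peaked}), $\|\p\|^2\le1+\xi$ for all points. Thus $\I/(1+\xi)$ is
feasible. Lemma \ref{Lemm: progress} with $\TC=\{\e_1,\ldots,\e_r\}$ gives
\[
 0\le f(\dist(\I,\L^*))\le-\ln\det\L^*\le r\xi\le c_0.
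\]
Also $f(\dist(\L^k,\L^*))\le\Phi_k\le c_0$. For small $c_0$, we conclude that
$\|\L^k-\I\|\le1/120$, $\Delta_k\le1$, and $\|\L^{k+1}-\L^k\|\le2\Delta_k$. By
(\ref{Eq: progress}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq: CS}
 (\Delta_k+\cdots+\Delta_{k+i-1})^2\le3i\,(\Phi_k-\Phi_{k+i}).
\end{equation}
In particular, $\Sigma_k=\Delta_k+\cdots+\Delta_{k+r-1}$ is at most
$\sqrt{3c_0}\le1/320$.

For $\p\in\CC_j$, we have
$\delta_k(\p)-\delta_k(\e_j)\le\|\p\|^2-1+\|\p-\e_j\|/40$. Combining this with
(\ref{Eq: peaked}) yields
\begin{equation}\label{Eq: near}
 \|\p-\e_j\|\le40\,(\delta_k(\e_j)-\delta_k(\p)+\xi).
\end{equation}

{\it Step 2: every class has an active point in $\SC^k$.}
Write $\X=(\L^k)^{-1}=\sum z_{\p}\p\p^\top$ as in (\ref{Eq: KKT}), and let
$j(\p)$ be the class of $\p$. We have $r-\tr\X\le\ln\det\L^k\le\Phi_k$. So
(\ref{Eq: peaked}) gives
\[
 \sum z_{\p}\|\p-\e_{j(\p)}\|\le20(\Phi_k+r\xi)\le40c_0.
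\]
If class $j$ had no active point in $\SC^k$, then $X_{jj}\le80c_0$. This
contradicts $\|\L^k-\I\|\le1/120$.

{\it Step 3: the violations are small.}
Let $v_{k,j}=\max_{\p\in\CC_j}\delta_k(\p)-1\ge0$. By (\ref{Eq: near}), a
maximizer lies within $40\xi$ of $\e_j$, and every active or violated point of
$\CC_j$ lies within $40(v_{k,j}+\xi)$ of $\e_j$.

For $\p\in\SC$ and $\p'\in\SC^{k+1}$, the difference
$\delta_k(\p)-\delta_k(\p')$ changes in one iteration by
$(\p-\p')^\top(\L^{k+1}-\L^k)(\p+\p')$. Since $\delta_{k+1}(\p')\le1$,
\begin{equation}\label{Eq: drift}
 \delta_{k+1}(\p)-1\le\delta_k(\p)-\delta_k(\p')+8\Delta_k\|\p-\p'\|.
\end{equation}
Let $\p$ maximize $\delta_{k+1}$ on $\CC_j$, and let $\p'\in\CC_j$ be the active
point from Step 2. Then
\begin{equation}\label{Eq: recursion}
 v_{k+1,j}+2\xi\le(1+320\Delta_k)(v_{k,j}+2\xi).
\end{equation}
Say that class $j$ {\it leads} at iteration $k$ if it contains a most violated
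point that is added. In that case we can take this point as $\p'$, and
(\ref{Eq: recursion}) holds with $v_{k,j}$ replaced by $0$.

If $k+r<T$, some class leads at two of the iterations $k,\ldots,k+r$, say
$l<l'$. Apply the improved recursion to this class at $l$, and then
(\ref{Eq: recursion}) up to $l'$, where its violation equals $v_{l'}$. From $l'$
on, apply (\ref{Eq: recursion}) to all classes. The result is
$v_{k+r}+2\xi\le2\xi\exp(320\Sigma_k)$, and so
\begin{equation}\label{Eq: violation}
 v_{k+r}\le1280\,\xi\,\Sigma_k\le4\xi.
\end{equation}
This also holds if $k+r=T$, since $v_T=0$. For $\xi=0$ it forces termination by
iteration $k_1+r$, which proves the second claim. From now on let $\xi>0$. For
$k\ge k_1+r$, every active or violated point of $\CC_j$ lies within $200\xi$ of
$\e_j$.

{\it Step 4: the gap closes quickly.}
Let $k\ge k_1+r$. By (\ref{Eq: KKT}), $(\L^k)^{-1}$ is within $O(r\xi)$ of a
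diagonal matrix. Since $\|\L^k-\I\|\le1/120$ and $r\xi\le c_0$, so is $\L^k$. By
Step 2, its diagonal entries are $1+O(\xi)$. Hence $\|\L^k-\I\|=O(r\xi)$ and
$\Sigma_k=O(r^2\xi)$.

Now use $\Phi_k\le rv_k$, (\ref{Eq: violation}) and (\ref{Eq: CS}). For some
$a_0=O(r^3\xi^2)$, they give
\[
 \Phi_{k_2}\le a_0,\qquad\Phi_{k+r}^2\le a_0(\Phi_k-\Phi_{k+r}).
\]
The numbers $x_i=\Phi_{k_2+ir}/a_0$ thus satisfy $x_0\le1$ and
$x_{i+1}+x_{i+1}^2\le x_i$. So $1/x_i$ grows by at least $1/2$ per step, and
$x_i\le2/(i+2)$. It follows that $\Phi_k\le2ra_0/(k-k_2)$ for $k>k_2$.

{\it Step 5: a returning point forces progress.}
Let $k_2\le k\le T-\ell$, and take $\p,l,l'$ from Lemma \ref{Lemm: window}, with
$\p\in\CC_j$. As $\p$ is violated at iteration $l'$, it lies within $200\xi$ of
$\e_j$. For $l\le i<l'$, apply (\ref{Eq: drift}) with an active
$\p'\in\CC_j\cap\SC^i$ to get
$\delta_{i+1}(\p)-\delta_i(\p)\le3200\xi\Delta_i$. Summing over $i$ and using
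(\ref{Eq: CS}), we obtain
\[
 \Phi_k-\Phi_{k+\ell}\ge\frac{(1-\theta)^2}{3\ell\,(3200\xi)^2}.
\]
Lemma \ref{Lemm: count} with $k'=k_2$ now gives
$T\le k_2+\ell+1+O(r^2\ell\xi^2/(1-\theta))$.
\end{proof}

Lemma \ref{Lemm: peaked} and Proposition \ref{Prop: peaked} together give the
upper bound.

\begin{theo}\label{Theo: upper}
Let $\M$ be noisy separable with $\|\N\|_2\le\epsilon\sigma$ and
$\epsilon\le1/4$. From any greedy start, Algorithm \ref{Alg: CP} takes
\[
 O\Bigl(r^3+\eta+r^3(r^2+\eta)\,\frac{\epsilon^2}{1-\theta}\Bigr)
\]
iterations. If $\|\N\|_2<\frac14\sigma(1-\mu)$, it takes $O(r^3)$ iterations for
all $\theta$ and $\eta$.
\end{theo}

To compare the two theorems, take the largest admissible $n$ in Theorem
\ref{Theo: lower}. If there is none, the lower bound below is less than $1$.
This settles Problem \ref{Prob: main}.

\begin{coro}\label{Coro: tight}
Fix $\eta\ge1$. Let $r\ge200$, $0<\epsilon\le1/4$ and $0<\theta<1$. Let
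$T_{\max}$ be the largest number of iterations over all greedy starts and all
noisy separable matrices with $r$ basis columns and
$\|\N\|_2\le\epsilon\sigma$. Then
\[
 \min\Bigl\{\frac{1}{2r^{21}}\cdot\frac{\epsilon^2}{1-\theta},\
 2^{\lfloor r^2/100\rfloor}\Bigr\}
 \ \le\ T_{\max}\ =\ O\Bigl(r^3+r^5\frac{\epsilon^2}{1-\theta}\Bigr).
\]
\end{coro}

\section{Concluding Remarks}\label{Sec: concluding}

We have shown that the worst-case behavior of the cutting plane strategy of ER
is governed by $\epsilon^2/(1-\theta)$. Neither the power of $\epsilon$ nor that
of $1-\theta$ can be improved at the price of a factor polynomial in $r$. A
polynomial bound that is uniform in $\theta$ holds below the noise level
$\frac14\sigma(1-\mu)$ and fails at $2\sigma(1-\mu)$.

The results do not conflict with the good performance reported in \cite{Miz14}.
For the fixed values $\theta=0.9999$ and $\eta=5$ used there, Proposition
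\ref{Prop: general} gives $O(r^3)$ iterations for any number of points. The
example shows that the margin $1-\theta$ is what makes such a guarantee
possible.

Two questions remain. First, we did not optimize the powers of $r$, and the gap
between them in Corollary \ref{Coro: tight} is large. In particular, the lower
bound requires a margin far below machine precision. Second, the upper bounds
hold for every greedy start, whereas the lower bound uses one particular choice
of directions. We do not know whether random directions in Step 1 give a
polynomial expected number of iterations uniformly in $\theta$.

\end{document}
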